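\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Fixed-cost reinsurance with an unknown claim rate and exponential preferences: a credibility threshold for the value of waiting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An insurer with exponential utility pays a fixed cost to start a reinsurance contract at a time of her choice. The tariff is set in advance, and she learns the claim rate from her own claims. Brachetta and Ceci showed that, if the rate is known, she signs at once or never. We study how much she gains from the right to wait. In the diffusion model with zero interest, suppose that the credibility of the claims of the contract period never exceeds a number $Z<1/2$. Then the gain is at most her risk tolerance times an explicit function of $Z$, for every such prior, every convex premium, every fixed cost and every portfolio size. Positive interest is allowed under a stronger bound on $Z$. The value $1/2$ is sharp. Take a Gaussian prior, zero interest and an expected value premium at which partial reinsurance is attractive. As the portfolio size $n$ grows, the largest gain over all fixed costs, in units of risk tolerance, converges to an explicit constant if $Z<1/2$, equals $\frac13\log n-\log\log n+O(1)$ if $Z=1/2$, and is of order $n$ if $Z>1/2$. In the last case we determine the fixed costs for which the gain is of order $n$, and an asymptotically optimal signing rule. In the Cram\'er--Lundberg model with a gamma prior, zero interest and a convex menu of treaties with convex premium, we prove a uniform bound when a risk-adjusted credibility is below $1/2$. This constant cannot be raised either.
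\end{abstract}

\noindent\textbf{\textit{Keywords:}} Optimal Reinsurance; Fixed Cost; Optimal Stopping; Bayesian Learning; Credibility.\\
\textbf{\textit{MSC Classification codes:}} 93E20, 91G05, 60G40, 62C10.

\section{Introduction}

An insurer who negotiates a reinsurance treaty seldom knows the true cost of her portfolio. She has an estimate based on past claims, and the estimate improves as new claims arrive. If entering the treaty requires a payment which cannot be recovered, she has a reason to collect more data first. On the other hand, she carries the whole risk while she waits. The choice of the retention level has been studied since \citet{deF}; see \citet{Sch} for the dynamic theory. Much less is known about the choice of the signing date.

Fixed costs were considered by \citet{EY}, together with an implementation delay, and by \citet{LZY}, who minimize the ruin probability. \citet{FFT} minimize capital injections. In these works the contract is signed when the surplus enters a suitable region. Our starting point is \citet{BC}, where the insurer maximizes the exponential utility of terminal wealth. There the answer is of a different kind: she signs immediately if the fixed cost is below an explicit level $K^*$, and otherwise she never signs. All these papers assume that the law of the claims is known.

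Reinsurance with unobserved claim parameters, but without a fixed cost, is treated by \citet{LB}, \citet{BC20} and \citet{BL}, among others. In the theory of real options, the value of waiting goes back to \citet{MS}. Stopping problems with an unknown drift are studied by \citet{DMV}, \citet{KL} and \citet{EV} for risk-neutral agents. This literature suggests that learning should overturn the now-or-never rule. We are not aware of an earlier result on whether it does so for a risk-averse insurer, or by how much.

We show that the answer is governed by a classical actuarial quantity, the credibility $Z$ of the claims of the contract period. For a Gaussian prior based on $T_0$ years of data and a contract period of $T$ years, this is the factor $T/(T+T_0)$ of \citet{Buh}. Let $\eta$ be the risk aversion, and let $D^*$ be the largest gain in certainty equivalent, over all fixed costs, of the optimal strategy over the better of ``now'' and ``never''. The tariff is never revised. With zero interest our results are the following.
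\begin{enumerate}
\item In the diffusion model, for any prior whose credibility is bounded by $Z<1/2$ and any convex premium,
\[
\eta D^*\le-\log\Bigl(1-\frac{\beta^\beta}{(1+\beta)^{1+\beta}}\Bigr)-\frac12\log(1-Z),\qquad \beta=\frac{1-2Z}{Z^2}.
\]
No other parameter enters. Theorem \ref{thm:main} also allows positive interest, under a stronger bound on $Z$. It contains the now-or-never theorem of \citet{BC} as the limit $Z\downarrow0$.
\item If the credibility stays in a compact subset of $(1/2,1)$, and the premium is as in \citet{BC}, then $\eta D^*$ is of the order of the portfolio size $n$ (Theorem \ref{thm:super}).
\item For a Gaussian prior and an expected value premium with interior initial retention, $\eta D^*$ converges to the first term of the bound above when $Z<1/2$. It equals $\frac13\log n-\log\log n+O(1)$ when $Z=1/2$. When $Z>1/2$ we solve the problem to leading order for every fixed cost proportional to $n$ (Theorems \ref{thm:gauss} and \ref{thm:window}).
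\item In the Cram\'er--Lundberg model with a gamma prior, a convex menu of treaties and a convex premium, $\eta D^*$ is uniformly bounded if $Z\,\E e^{\eta\xi}<1/2$, where $\xi$ is the claim size. The constant $1/2$ is the best one valid for all claim laws (Theorem \ref{thm:CL}).
\end{enumerate}
In the Gaussian model of item 3, then, waiting is worth a fixed fraction of the value of reinsurance exactly when the contract period is longer than the claims record.

We keep the two-step scheme of \citet{BC}. The pure reinsurance problem is no longer explicit, and we replace it by a first-order equation, solved by the formula of \citet{Hopf}, with an error controlled by $Z$ alone. The link between exponential criteria and deterministic games is classical \citep{Wh}, and the auxiliary function in Section \ref{sec:wait} is a perpetual option value in the style of \citet{MS}. The main new ingredient is Lemma \ref{lem:key}, which compares the benefit lost by waiting with the volatility of the insurer's willingness to pay.

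Section \ref{sec:form} sets up the model. Section \ref{sec:pure} treats the pure reinsurance problem, and Section \ref{sec:red} passes to a stopping problem. Section \ref{sec:wait} contains the results for general priors, Section \ref{sec:gauss} those for Gaussian priors, and Section \ref{sec:CL} those for the Cram\'er--Lundberg model. Section \ref{sec:num} gives some numerical values.

\section{Problem formulation}\label{sec:form}

\subsection{Model formulation}

Fix a horizon $T>0$. Let $W$ be a Brownian motion and $\Theta$ an independent real random variable, whose law $\nu$ is the prior. The process
\[
Y_t=\Theta t+\sigma_0W_t
\]
is the diffusion approximation of the claims in excess of those anticipated by the tariff. The insurer observes only $Y$, and $\mathbb F=\{\F_t\}$ is its augmented filtration.

At retention level $u\in[0,1]$ the reinsurer charges the anticipated ceded claims plus a loading $\pi(u)$ per unit of time. We assume that $\pi$ is convex and continuous on $[0,1]$, with $\pi(1)=0$. The expected value principle gives $\pi(u)=q(1-u)$, and the variance principle gives $\pi(u)=q(1-u)^2$.

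\begin{Definition}[Admissible strategies]
A strategy is a pair $\alpha=(\tau,u)$, where $\tau\le T$ is an $\mathbb F$-stopping time and $u$ is a predictable $[0,1]$-valued process with $u_t=1$ for $t\le\tau$. On $\{\tau=T\}$ no contract is signed.
\end{Definition}

Let $p$ be the insurer's anticipated profit rate, $R\ge0$ the interest rate and $K\ge0$ the fixed cost. The wealth follows
\[
dX_t=\bigl(RX_t+p-\pi(u_t)\bigr)dt-u_t\,dY_t
\]
and drops by $K$ at time $\tau$ if $\tau<T$. The model of \citet{BC} is the case $\Theta=0$, $\pi(u)=q(1-u)$, $q<\eta\sigma_0^2$.

The \emph{credibility} of the contract period is the derivative of the Bayes estimate $\E[\Theta\mid Y_T]$ with respect to the observed mean $Y_T/T$. It equals $T\sigma_0^{-2}\operatorname{var}(\Theta\mid Y_T)$. In the diffusion model we always assume that, for some $Z\in(0,1)$,
\begin{equation}\label{eq:cred}
T\sigma_0^{-2}\operatorname{var}(\Theta\mid Y_T=y)\le Z\quad\text{for all }y,\qquad\text{and we put}\quad\rho=\frac{1-Z}{Z}.
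\end{equation}
For a Gaussian prior with variance $\sigma_0^2/T_0$, equality holds with $Z=T/(T+T_0)$ and $\rho=T_0/T$. For any prior carried by an interval of length $\ell$, the left side is at most $T\ell^2/(4\sigma_0^2)$.

From now on time is measured in units of $T$ and money in units of $\sigma_0\sqrt T$, so that $T=\sigma_0=1$. Then $R$ stands for the original $RT$, and
\[
n:=\eta^2\quad\text{stands for the original}\quad\eta^2\sigma_0^2T.
\]
The product of $\eta$ and an amount of money does not depend on the units. Both $\sigma_0^2$ and $q$ are proportional to the number of policies. So a growing portfolio, with a claims record of fixed length, corresponds to $n\to\infty$ with the ratio $\bar u=q/\eta$ (originally $q/(\eta\sigma_0^2)$) and the normalized prior held fixed. In this limit, $C$ and $\eps$ denote positive constants independent of $n$, which may change from line to line.

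\subsection{The utility maximization problem}

The insurer maximizes $\E[1-e^{-\eta X_1}]$. Put
\[
\gamma_t=\eta e^{R(1-t)},\qquad k_t=K\gamma_t,\qquad L^u_t=\int_0^t\gamma_s\bigl(u_s\,dY_s+\pi(u_s)\,ds\bigr),
\]
and write $L$ for $L^u$ with $u\equiv1$. After removal of a constant factor, her problem is
\[
V(K)=\inf_\alpha J(\alpha),\qquad J(\alpha)=\E\exp\bigl(L_1^u+k_\tau\one_{\{\tau<1\}}\bigr).
\]
Never signing costs $V^0=\E e^{L_1}$. Signing at once costs $e^{k_0}V^1$, where $V^1=\inf_u\E e^{L_1^u}$. Proposition \ref{prop:pure} will show that $0<V^1\le V^0<\infty$. The two choices are equally good at $K^*=\gamma_0^{-1}\log(V^0/V^1)$.

\begin{Definition}[Value of waiting]
The value of waiting is the gain in certainty equivalent
\[
D(K)=\frac1\eta\log\frac{\min\{V^0,e^{k_0}V^1\}}{V(K)}\ge0,\qquad\text{and}\qquad D^*=\sup_{K\ge0}D(K).
\]
\end{Definition}

\begin{Proposition}\label{prop:mono}
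$D$ is nondecreasing on $[0,K^*]$ and nonincreasing on $[K^*,\infty)$. In particular $\eta D^*=\log(V^0/V(K^*))$.
\end{Proposition}
\begin{proof}
Since $0\le\gamma_\tau\one_{\{\tau<1\}}\le\gamma_0$, the function $V(K)$ is nondecreasing and $e^{-K\gamma_0}V(K)$ is nonincreasing.
\end{proof}

Let $\Q$ be the measure on $\F_1$ under which $Y$ is a Brownian motion. By Girsanov's theorem,
\[
d\P=e^{\varphi(Y_1)}d\Q,\qquad\varphi(y)=\log\int e^{\theta y-\theta^2/2}\,\nu(d\theta).
\]
As $\varphi''$ is the posterior variance, \eqref{eq:cred} reads $0\le\varphi''\le Z$.

\section{The pure reinsurance problem}\label{sec:pure}

We treat together the insurer without a contract (index $0$) and the insurer who already has one (index $1$). Their Hamiltonians are
\[
H^0(t,z)=\tfrac12(z+\gamma_t)^2,\qquad H^1(t,z)=\min_{u\in[0,1]}\bigl\{\tfrac12(z+\gamma_tu)^2+\gamma_t\pi(u)\bigr\}.
\]
The minimizer $u^*(t,z)$ is unique and continuous. The benefit rate of the contract is
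\begin{equation}\label{eq:f}
f(t,z)=H^0-H^1=\gamma_t\max_{v\in[0,1]}\bigl\{vz+\gamma_t(v-\tfrac12v^2)-\pi(1-v)\bigr\},
\end{equation}
and its derivative in $z$ is $g=\gamma_t(1-u^*)\ge0$.

\begin{Lemma}\label{lem:f}
The functions $f(t,\cdot)$ and $H^1(t,\cdot)$ are convex with $1$-Lipschitz derivatives, and $f\ge g^2/2$. For $s\ge t$,
\[
f(s,z)\le e^{-R(s-t)}f(t,z),\qquad g(s,z)\le e^{-R(s-t)}g(t,z).
\]
\end{Lemma}
\begin{proof}
The function $f$ is a maximum of affine functions of $z$, and $H^1$ is a partial minimum of a jointly convex function. Their sum has second derivative $1$, which gives the first claim. Including the factor $\gamma_t$, the objective in \eqref{eq:f} is $\gamma_t^2$-strongly concave in $v$ and vanishes at $v=0$. Hence $f\ge\gamma_t^2(1-u^*)^2/2$. Finally, $v-v^2/2$ is nonnegative and strictly increasing on $[0,1]$. So the maximum and the maximizer of the expression in braces are nondecreasing in $\gamma_t$.
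\end{proof}

Under $\Q$, the logarithm of the value function formally solves $\psi_t+\frac12\psi_{yy}+H^i(t,\psi_y)=0$ with $\psi(1,\cdot)=\varphi$. We drop the second-order term and define
\begin{equation}\label{eq:hopf}
\psi^i(t,y)=\max_z\Bigl\{zy-\varphi^*(z)+\int_t^1H^i(s,z)\,ds\Bigr\},\qquad i=0,1,
\end{equation}
where $\varphi^*$ is the convex conjugate of $\varphi$. Since $\varphi^*$ is $1/Z$-strongly convex, the objective is strongly concave with modulus $1/Z-(1-t)=\rho+t$. Its maximizer $z^i(t,y)$ is the unique solution of
\begin{equation}\label{eq:fix}
z=\varphi'\Bigl(y+\int_t^1H^i_z(s,z)\,ds\Bigr).
\end{equation}
The right side is a $Z$-contraction in $z$, so $z^i$ is locally Lipschitz. By the envelope theorem and convex duality, $\psi^i$ is $C^1$ and
\begin{equation}\label{eq:psi}
\psi^i(1,\cdot)=\varphi,\qquad\psi^i_y=z^i,\qquad\psi^i_t=-H^i(t,z^i),\qquad0\le\psi^i_{yy}\le\frac1{\rho+t}\ \text{ a.e.}
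\end{equation}
It\^o's formula holds for $C^1$ functions of time and Brownian motion whose space derivative is locally Lipschitz \citep[Section 2.10]{Kr}. We use it in this form throughout.

\begin{Proposition}\label{prop:pure}
Let $u\equiv1$ if $i=0$, and let $u$ be any predictable $[0,1]$-valued process if $i=1$. Then $N_t=\exp(L^u_t+\psi^i(t,Y_t))$ is a $\Q$-submartingale of class (D). If $i=0$, or if $i=1$ and $u_t=u^*(t,z^1(t,Y_t))$, then for every stopping time $\tau$
\[
N_\tau\le\E^\Q[N_1\mid\F_\tau]\le(1-Z)^{-1/2}N_\tau.
\]
In particular $e^{\psi^i(0,0)}\le V^i\le(1-Z)^{-1/2}e^{\psi^i(0,0)}$.
\end{Proposition}
\begin{proof}
By \eqref{eq:psi},
\begin{equation}\label{eq:N}
\frac{dN_t}{N_t}=(z^i+\gamma_tu_t)\,dY_t+\Bigl[\tfrac12(z^i+\gamma_tu_t)^2+\gamma_t\pi(u_t)-H^i(t,z^i)\Bigr]dt+\tfrac12\psi^i_{yy}\,dt.
\end{equation}
The bracket is nonnegative, so $N$ is a local submartingale. In the two special cases the bracket vanishes, and $N_t\exp(-\frac12\int_0^t\psi^i_{yy}ds)$ is a supermartingale. Since $\int_0^1(\rho+t)^{-1}dt=-\log(1-Z)$, this gives the upper bound.

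It remains to check class (D). We have $\psi^i(t,y)\le C(1+|y|)+y^2/(2\rho+2t)$. Hence, for some $r>1$, $r\psi^i(t,y)\le C+y^2/(\rho+2t)$ on $[0,1]\times\mathbb R$. The process $(\rho+2t)^{-1/2}\exp(Y_t^2/(\rho+2t))$ is a positive local martingale. So $e^{\psi^i(\tau,Y_\tau)}$ is bounded in $L^r(\Q)$, uniformly in $\tau$. All moments of $e^{L^u_\tau}$ are bounded uniformly in $\tau$, and H\"older's inequality completes the proof.
\end{proof}

Set
\[
c=\psi^0-\psi^1,\qquad\delta=c_y=z^0-z^1.
\]
Up to a bounded error, $c$ is $\gamma_t$ times the amount which the insurer would pay for a contract that can only be signed at time $t$. From \eqref{eq:psi} and \eqref{eq:f} we get
\begin{equation}\label{eq:ct}
c_t+(z^0+\gamma_t)\delta=\tfrac12\delta^2-f(t,z^1).
\end{equation}
The next lemma compares the two terms on the right. Define
\begin{equation}\label{eq:beta}
\beta=e^{-R}\rho(\rho+2)-2\rho-1=\frac{e^{-R}(1-Z^2)-Z(2-Z)}{Z^2}.
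\end{equation}
For $R=0$ this is $\rho^2-1=(1-2Z)/Z^2$, which is positive exactly when $Z<1/2$.

\begin{Lemma}\label{lem:key}
At every $(t,y)$ there is $\zeta\in[\inf\varphi'',Z]$ such that
\begin{equation}\label{eq:delta}
\delta=\frac{\zeta}{1-\zeta(1-t)}\int_t^1g(s,z^1)\,ds,\qquad\text{so that}\qquad0\le\delta\le\frac{g(t,z^1)}{\rho}.
\end{equation}
If $\beta>0$, then
\begin{equation}\label{eq:key}
f(t,z^1)-Rc\ge\tfrac12(1+\beta)\delta^2.
\end{equation}
\end{Lemma}
\begin{proof}
We have $H^0_z(s,z^0)-H^1_z(s,z^1)=\delta+g(s,z^1)$. Subtract the two equations \eqref{eq:fix} and apply the mean value theorem to $\varphi'$. This gives $\delta=\zeta[(1-t)\delta+\int_t^1g(s,z^1)ds]$, and \eqref{eq:delta} follows by Lemma \ref{lem:f}.

Now let $\beta>0$, which forces $\rho>1$. Write $f,g$ for $f(t,z^1),g(t,z^1)$. Evaluate the objective defining $\psi^1$ at $z^0$. By strong concavity,
\[
c\le\int_t^1f(s,z^0)\,ds-\tfrac12(\rho+t)\delta^2\le\int_t^1\bigl[f(s,z^1)+g(s,z^1)\delta\bigr]ds.
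\]
The second step uses that $f_z$ is $1$-Lipschitz and $1-t\le\rho+t$. Since $g\delta\le g^2/\rho\le2f/\rho$, Lemma \ref{lem:f} gives $Rc\le(1-e^{-R})(1+2/\rho)f$. Therefore
\[
f-Rc\ge\frac{1+\beta}{\rho^2}f\ge\frac{1+\beta}{\rho^2}\,\frac{g^2}2\ge\tfrac12(1+\beta)\delta^2.\qedhere
\]
\end{proof}

\section{Reduction to an optimal stopping problem}\label{sec:red}

The stopping reward in \citet{BC} is discontinuous at maturity. We remove the discontinuity by letting the insurer, when she stops, either sign or renounce the contract for good. Let $N^0_t=\exp(L_t+\psi^0(t,Y_t))$ and
\[
S(K)=\inf_{\tau\le1}\E^\Q\bigl[N^0_\tau\,e^{-\Xi_\tau^+}\bigr],\qquad\Xi_t=c(t,Y_t)-k_t.
\]

\begin{Theorem}\label{thm:red}
For every $K\ge0$ we have $S(K)\le V(K)\le(1-Z)^{-1/2}S(K)$.
\end{Theorem}
\begin{proof}
Note that $N^0_\tau e^{-\Xi_\tau^+}=\exp(L_\tau+\min\{\psi^0,\psi^1+k_\tau\})$, with $\psi^i$ evaluated at $(\tau,Y_\tau)$. Take a strategy $(\tau,u)$, write $J$ as a $\Q$-expectation and condition on $\F_\tau$. By Proposition \ref{prop:pure}, the conditional cost is at least $\exp(L_\tau+\psi^1+k_\tau)$ on $\{\tau<1\}$. It equals $\exp(L_\tau+\psi^0)$ on $\{\tau=1\}$. Thus $J\ge S(K)$.

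Conversely, let $\tau$ be given. On $\{\Xi_\tau>0\}$, where $\tau<1$ because $c(1,\cdot)=0$, sign at $\tau$ and use $u^*(t,z^1(t,Y_t))$ afterwards. On the complement never sign. The upper bound in Proposition \ref{prop:pure} gives the second inequality.
\end{proof}

\section{The value of waiting}\label{sec:wait}

For $\beta>0$ let
\[
w=w(\beta)=\max_{x\ge0}e^{-\beta x}(1-e^{-x})=\frac{\beta^\beta}{(1+\beta)^{1+\beta}}.
\]
The maximum is attained at $b=\log(1+1/\beta)$. By definition of $w$,
\begin{equation}\label{eq:w}
e^{-x^+}\ge1-we^{\beta x},\qquad x\in\mathbb R.
\end{equation}

\begin{Lemma}\label{lem:Psi}
Let $\Psi(x)=1-we^{\beta x}$ for $x\le b$ and $\Psi(x)=e^{-x}$ for $x\ge b$. Then $\Psi$ is $C^1$ with Lipschitz derivative, and
\[
\Psi'\le0,\qquad\Psi+\Psi'\ge0,\qquad\Psi''\ge\beta\Psi'\ \ (x\ne b),\qquad(1-w)e^{-x^+}\le\Psi(x)\le e^{-x^+}.
\]
\end{Lemma}
\begin{proof}
We have $we^{\beta b}=1/(1+\beta)$ and $e^{-b}=\beta/(1+\beta)$. These identities give the smooth fit at $b$ and the first three inequalities. For $x\le0$ we have $1-w\le\Psi\le1$. For $x\ge0$, the function $e^x\Psi(x)$ is nondecreasing and goes from $1-w$ to $1$.
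\end{proof}

We can now prove the main result.

\begin{Theorem}\label{thm:main}
Assume \eqref{eq:cred}, and suppose that the number $\beta$ in \eqref{eq:beta} is positive. For $R=0$ this means $Z<1/2$. Then, for every $\eta>0$ and every loading $\pi$ as in Section \ref{sec:form},
\[
\eta D^*\le-\log(1-w)-\frac12\log(1-Z)+\frac{Rw}{1-w}.
\]
\end{Theorem}
\begin{proof}
Fix $K$. Use \eqref{eq:N}, \eqref{eq:ct} and $dk_t=-Rk_t\,dt$. The $\Q$-drift of $N^0_t\Psi(\Xi_t)$, divided by $N^0_t$, is
\[
\tfrac12(\Psi+\Psi')\psi^0_{yy}-\tfrac12\Psi'\psi^1_{yy}-\Psi'\bigl(f(t,z^1)-Rk_t-\tfrac12\delta^2\bigr)+\tfrac12\Psi''\delta^2.
\]
The first two terms are nonnegative, because $\psi^0$ and $\psi^1$ are convex in $y$. Substitute $k_t=c-\Xi_t$ and use $\Psi''\ge\beta\Psi'$ and \eqref{eq:key}. The remaining terms are then at least
\[
-\Psi'\bigl(f(t,z^1)-Rc-\tfrac12(1+\beta)\delta^2\bigr)-R\,\Xi_t\Psi'\ge-R\,\Xi_t\Psi'(\Xi_t).
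\]
For $x\ge0$ we have $-x\Psi'(x)\ge0$. For $x<0$ we have $-x\Psi'(x)=w\beta xe^{\beta x}\ge-w\ge-\frac{w}{1-w}\Psi(x)$.

Put $\mu=Rw/(1-w)$. We have shown that $e^{\mu t}N^0_t\Psi(\Xi_t)$ is a local submartingale. It is of class (D), since $0\le\Psi\le1$. Optional sampling and Lemma \ref{lem:Psi} give
\[
S(K)\ge e^{-\mu}N^0_0\Psi(\Xi_0)\ge e^{-\mu}(1-w)\min\bigl\{e^{\psi^0(0,0)},e^{\psi^1(0,0)+k_0}\bigr\}.
\]
By Theorem \ref{thm:red} and Proposition \ref{prop:pure},
\[
V(K)\ge e^{-\mu}(1-w)(1-Z)^{1/2}\min\{V^0,e^{k_0}V^1\}.\qedhere
\]
\end{proof}

\begin{Remark}
If $\Theta$ is known, then \eqref{eq:cred} holds for every $Z>0$. As $Z\downarrow0$ we have $\beta\to\infty$ and $w\to0$, so $D^*=0$. This is the now-or-never theorem of \citet{BC}, here for every convex loading.
\end{Remark}

Above one half no bound of this kind is possible.

\begin{Theorem}\label{thm:super}
Let $R=0$ and $\pi(u)=q(1-u)$, with $q=\bar u\eta$ and $\bar u\in(0,1]$ fixed. Fix a prior with $1/2<Z_-\le\varphi''\le Z<1$. Then $\eps n\le\eta D^*\le Cn$ for all large $n$.
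\end{Theorem}
\begin{proof}
By \eqref{eq:fix}, $z^0(0,0)=O(\eta)$, and $z^0$ is constant along the line $y_t=(z^0(0,0)+\eta)t$. Since $V\ge V^1$, we have
\[
\eta D^*\le\eta K^*\le c(0,0)+C\le f(0,z^0(0,0))+C=O(n).
\]

For $z\in[q-\eta,q]$ we have $H^1_z=q$, $g=\eta-q+z$ and $f=g^2/2$. Hence $z^1(t,y)=\varphi'(y+(1-t)q)$ whenever this number lies in $[q-\eta,q]$. Now $Z_-q-C\le\varphi'(q)\le Zq+C$. So there is $\bar t>0$, independent of $n$, such that $Z_-(1-\bar t)>1/2$ and, for large $n$,
\[
q/2\le z^1(t,y_t)\le q,\qquad t\le\bar t.
\]
On this segment $g\ge\eta/2$, and \eqref{eq:delta} gives $\delta\ge(1+\eps)g$. By \eqref{eq:ct},
\[
\frac{d}{dt}c(t,y_t)=\tfrac12(\delta^2-g^2)\ge\eps n.
\]
Moreover $0\le c_y\le\eta/\rho$ everywhere. Thus, for a small $\eps$ and large $n$, we have $c(\bar t,y)-\eta K^*\ge\eps n$ whenever $|y-y_{\bar t}|\le\eps\eta$.

Let $\P^0$ be the law under which $dY=(z^0(t,Y)+\eta)dt+dB$, with $B$ a Brownian motion. The drift is $1/\rho$-Lipschitz in $Y$, so Girsanov's theorem applies, and Gronwall's lemma gives $|Y_{\bar t}-y_{\bar t}|\le C\sup_t|B_t|$. Take $\tau=\bar t$ in $S(K^*)$ and use \eqref{eq:N}. We obtain
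\[
V(K^*)\le CV^0\Bigl(e^{-\eps n}+\P^0\bigl(|Y_{\bar t}-y_{\bar t}|>\eps\eta\bigr)\Bigr)\le CV^0e^{-\eps n}.\qedhere
\]
\end{proof}

\section{Solution for large portfolios with a Gaussian prior}\label{sec:gauss}

Throughout this section
\begin{equation}\label{eq:G-ass}
R=0,\qquad\nu=\mathcal N(0,1/\rho),\qquad\pi(u)=q(1-u),\qquad q=\bar u\eta,\qquad0<\bar u<\frac1{1-Z},
\end{equation}
with $Z$ and $\bar u$ fixed. The credibility is exactly $Z$. Put
\[
\bar v=1-(1-Z)\bar u\in(0,1),\qquad\bar a=\frac{\bar v}{1-Z},\qquad r_t=\frac{1-t}{\rho+t},\qquad k=\eta K,\qquad k^*=\eta K^*.
\]

\subsection{The willingness to pay}

Let $d\hP=e^{\eta Y_1}d\P/V^0$ and $\widetilde Y_t=(Y_t-qt)/\eta$. Under $\hP$, the process $\widetilde Y$ has volatility $n^{-1/2}$ and an independent unknown drift with law $\mathcal N(\bar a,1/(n\rho))$. The posterior mean of this drift is $a_t=(\rho\bar a+\widetilde Y_t)/(\rho+t)$. With $B$ the innovation Brownian motion,
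\[
d\widetilde Y_t=a_t\,dt+\frac{dB_t}{\sqrt n},\qquad da_t=\frac{dB_t}{\sqrt n\,(\rho+t)}.
\]
In terms of the ceded share $v=1-u$,
\[
\frac{J(\alpha)}{V^0}=\hE\exp\Bigl(k\one_{\{\tau<1\}}-n\int_\tau^1v_t\,d\widetilde Y_t\Bigr).
\]

Let $F(x)=\max_{v\in[0,1]}(vx-v^2/2)$ and
\begin{equation}\label{eq:G}
G(t,a)=(1-t)\max_{v\in[0,1]}\bigl\{va-\tfrac12(1+r_t)v^2\bigr\}=\min_x\bigl\{\tfrac12(\rho+t)(a-x)^2+(1-t)F(x)\bigr\}.
\end{equation}
The maximizer $v=v(t,a)$ is the projection of $a/(1+r_t)$ on $[0,1]$. The minimizer is $x=a-r_tv$, and $v=F'(x)$. Note that $v(0,\bar a)=\bar v$. Given $\F_\tau$, the increment $\widetilde Y_1-\widetilde Y_\tau$ is Gaussian with mean $(1-\tau)a_\tau$ and variance $(1-\tau)(1+r_\tau)/n$. So ceding the constant share $v(\tau,a_\tau)$ from time $\tau$ on has conditional cost $e^{k-nG(\tau,a_\tau)}$.

Put $v^*_t=v(t,a_t)$ and $\Gamma_t=nG(t,a_t)+\frac Z2\int_t^1r_s\,ds$. We have
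\[
G_a=(1-t)v,\qquad G_t=\tfrac12(1+r_t)^2v^2-va,\qquad G_{aa}=Zr_t(\rho+t)^2\one_{\{0<v<1\}}.
\]
Hence
\begin{equation}\label{eq:Gamma}
d\Gamma_t=\sqrt n\,r_tv^*_t\,dB_t+n\bigl[\tfrac12(1+r_t)^2(v^*_t)^2-v^*_ta_t\bigr]dt-\tfrac Z2r_t\one_{\{v^*_t\in\{0,1\}\}}dt.
\end{equation}
Since $v^*_ta_t\ge(1+r_t)(v_t^*)^2$, it follows that
\begin{equation}\label{eq:drift}
d\Gamma_t\le\sqrt n\,r_tv^*_t\,dB_t-\tfrac12(r_t^{-2}-1)\,d\langle\Gamma\rangle_t,\qquad\text{with equality while }0<v^*_t<1.
\end{equation}
In the original units $r_t=(T-t)/(T_0+t)$. So, at an interior retention, the willingness to pay drifts upwards under $\hP$ exactly when the remaining period is longer than the accumulated record.

\begin{Lemma}\label{lem:sand}
For every stopping time $\tau$ there is an $\F_\tau$-measurable $\Delta_\tau$ with
\[
0\le\Delta_\tau\le C\exp\bigl(-\tfrac n2\min\{v^*_\tau,1-v^*_\tau\}^2\bigr),
\]
such that $\Gamma_0-\Delta_0\le k^*\le\Gamma_0$ and
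\[
\inf_\tau\hE e^{-(\Gamma_\tau-k)^+}\le\frac{V(K)}{V^0}\le\inf_\tau\hE e^{-(\Gamma_\tau-\Delta_\tau-k)^+}.
\]
\end{Lemma}
\begin{proof}
The function $v\mapsto\frac12(r_tv_t^*+v)^2-va_t$ is minimal on $[0,1]$ at $v=v_t^*$. By \eqref{eq:Gamma}, the process $\exp(-\Gamma_t-n\int_0^tv\,d\widetilde Y)$ therefore has drift rate at least $\frac Z2r_t\one_{\{v^*_t\in\{0,1\}\}}$, with equality for $v=v^*$. It is of class (D), because $\Gamma\ge0$ and $\sup_t|a_t|$ has Gaussian tails. Hence
\[
\hE\Bigl[\exp\Bigl(-n\int_\tau^1v\,d\widetilde Y\Bigr)\Bigm|\F_\tau\Bigr]\ge e^{-\Gamma_\tau}.
\]
For $v=v^*$ the left side is $e^{-\Gamma_\tau+\Delta_\tau}$, where
\[
e^{\Delta_\tau}=\E'\Bigl[\exp\Bigl(\tfrac Z2\int_\tau^1r_t\one_{\{v^*_t\in\{0,1\}\}}dt\Bigr)\Bigm|\F_\tau\Bigr]
\]
and $B$ has the bounded drift $-\sqrt n(1+r_t)v^*_t$ under $\P'$. Under $\P'$, the process $a_t/(1+r_t)=Z(\rho\bar a+\widetilde Y_t)$ is a driftless Brownian motion with volatility $Z/\sqrt n$ as long as it stays in $(0,1)$. The Gaussian bound on its exit probability gives the bound on $\Delta_\tau$. The rest follows as in Theorem \ref{thm:red}.
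\end{proof}

\subsection{Credibility at most one half}

\begin{Theorem}\label{thm:gauss}
Assume \eqref{eq:G-ass} and let $n\to\infty$.
\begin{enumerate}
\item If $Z<1/2$, then $\eta D^*\to-\log(1-w(\beta))$, where $\beta=(1-2Z)/Z^2$.
\item If $Z=1/2$, then $\eta D^*=\frac13\log n-\log\log n+O(1)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
We estimate $V(K^*)/V^0$ by Lemma \ref{lem:sand}, noting that $k^*=\Gamma_0+o(1)$.

\smallskip\noindent\textit{Case 1.} Since $r_t^{-2}-1\ge\beta$, \eqref{eq:drift} shows that $e^{\beta\Gamma}$ is a supermartingale. By \eqref{eq:w}, $V(K^*)/V^0\ge1-w-o(1)$.

For the converse, fix $m>0$. We have $\sup_{t\le m/n}|v^*_t-\bar v|\to0$ in probability. So $(\Gamma_{s/n}-\Gamma_0)_{s\le m}$ converges in law to a Brownian motion whose drift is $-\beta/2$ times its variance rate. The probability that this limit reaches $b$ before time $m$ tends to $e^{-\beta b}$ as $m\to\infty$. Let $\tau$ be the first time at which $\Gamma-\Gamma_0=b$, capped at $m/n$. Then $\Delta_\tau\to0$ in probability. Letting $n\to\infty$ and then $m\to\infty$, we get
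\[
\limsup V(K^*)/V^0\le1-e^{-\beta b}(1-e^{-b})=1-w.
\]

\smallskip\noindent\textit{Case 2.} Here $\rho=1$, $r_t^{-2}-1=4t/(1-t)^2$ and $\sigma_t:=\langle\Gamma\rangle_t\le nt$. By the Dambis--Dubins--Schwarz theorem, the martingale part of $\Gamma$ is $\widetilde W_{\sigma_t}$ for a Brownian motion $\widetilde W$, possibly on an enlarged space. Each $\sigma_\tau$ is a stopping time of a filtration in which $\widetilde W$ is Brownian. Put $m=n^{2/3}$. We must show that $V(K^*)/V^0$ is of exact order $m^{-1/2}\log n$.

For the upper bound, choose $\bar t\in(0,1/2]$ with $v(\bar t,\bar a)<1$. Outside an event of probability at most $2e^{-\eps n}$, we have $\bar v/2\le v^*_t<1$ on $[0,\bar t]$. Then $\sigma_t\ge\eps nt$, and the equality case of \eqref{eq:drift} gives $\Gamma_t-\Gamma_0\ge\widetilde W_{\sigma_t}-C\sigma_t^2/n$ on this interval. Also $\sigma_{\bar t}\ge m$ for large $n$. Let $\ell=\frac13\log n$. By Brownian scaling and $s^2\le s$ on $[0,1]$,
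\[
\hP\Bigl(\sup_t\Gamma_t<\Gamma_0+\ell\Bigr)\le2e^{-\eps n}+\hP\Bigl(\sup_{s\le1}(\widetilde W_s-Cs)<\ell m^{-1/2}\Bigr)\le C\ell m^{-1/2}.
\]
Stopping when $\Gamma$ reaches $\Gamma_0+\ell$ gives $V(K^*)/V^0\le Ce^{-\ell}+C\ell m^{-1/2}$, as required.

For the lower bound, put $x_s=\widetilde W_s-s^2/n$. Since $r_t^{-2}-1\ge4\sigma_t/n$, \eqref{eq:drift} gives $\Gamma_t-\Gamma_0\le x_{\sigma_t}$ for all $t$. Now let $\ell=\frac16\log n$ and
\[
E=\{\widetilde W_s<\ell\text{ for }s\le m\}\cap\{\widetilde W_s-\widetilde W_m<s^2/n-\ell\text{ for }s\ge m\}.
\]
The two events are independent. The first has probability at least $\eps\ell m^{-1/2}$. The second has probability at least $1-e^{-4}-o(1)$, because $s^2/n\ge m^{1/2}+2m^{-1/2}(s-m)$. For large $n$, on $E$ we have $x_s<\ell$ for all $s$, and $x_s\le0$ for $s\ge m/2$.

Let $\sigma=\sigma_\tau$. On $\{x_\sigma>0,\ \sigma\le m/2\}$ we have $\widetilde W_\sigma>0$. There, by the strong Markov property, the conditional probability of $E$ is at most $C\ell m^{-1/2}$, which is at most $e^{-\ell}$ for large $n$. Therefore
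\[
\eps\ell m^{-1/2}\le\hP(E)\le\hP(x_\sigma\le0)+e^{-\ell}\,\hP(0<x_\sigma<\ell)\le\hE e^{-x_\sigma^+}\le C\,\hE e^{-(\Gamma_\tau-k^*)^+}.
\]
This holds for every $\tau$, and the proof is complete.
\end{proof}

\begin{Remark}
Information about $\Theta$ is valuable for every $Z$. An insurer who is told the drift $A$ of $\widetilde Y$ at time $0$ can achieve the normalized cost $\hE e^{-(nF(A)-k^*)^+}$ at $K=K^*$. Since $F(\bar a)>G(0,\bar a)$, this is at most $Ce^{-\eps n}$. So her gain is of order $n$, while for $Z<1/2$ the gain from waiting for the information stays bounded.
\end{Remark}

\subsection{Credibility above one half}

Let $Z>1/2$, so that $\rho<1$. We write $\eta K=n\kappa$. By Lemma \ref{lem:sand}, $k^*=n\kappa^*+O(1)$ with $\kappa^*=G(0,\bar a)=\bar v^2/(2(1-Z))$. Define $\kappa_\pm=s_\pm^2/(2Z)$, where
\[
s_-=\begin{cases}\bar ve^{2Z-1}&\text{if }\bar ve^{2Z-1}\le1,\\1-\log(2-2Z-\log\bar v)&\text{otherwise,}\end{cases}
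\qquad
s_+=\begin{cases}\bar a/2&\text{if }\bar a\le2,\\\sqrt{2\bar a}-1&\text{otherwise.}\end{cases}
\]
To a $C^1$ path $a^*$ with $a^*(0)=\bar a$ we attach
\[
y(t)=(\rho+t)a^*(t),\qquad h(t)=(\rho+t)^2\dot a^*(t),\qquad I(t)=\frac12\int_0^t(\rho+t')^2\dot a^*(t')^2\,dt'.
\]
The path constructed next will be both the signing boundary and the least favourable claims scenario.

\begin{Lemma}\label{lem:path}
We have $\kappa_-<\kappa^*<\kappa_+$. For each $\kappa\in[\kappa_-,\kappa_+]$ there are $0\le t_0\le t_1<1$ and a $C^1$ path $a^*$ with $a^*(0)=\bar a$ such that, with $\Omega(\kappa)=I(1)$:
\begin{enumerate}
\item $h$ is nondecreasing, constant on $[0,t_0]$ and zero on $[t_1,1]$, and $-h(t_0)\le G_a(t_0,a^*(t_0))$;
\item $I(t)+G(t,a^*(t))-\kappa\le\Omega(\kappa)$ on $[0,1]$, with equality on $[t_0,t_1]$;
\item $\Omega(\kappa)\ge(\kappa^*-\kappa)^+$, with equality exactly when $\kappa=\kappa_\pm$.
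\end{enumerate}
\end{Lemma}
\begin{proof}
Along a path, let $x$ and $v$ be the optimizers in \eqref{eq:G}, and let $\Sigma(t)=I(t)+G(t,a^*(t))$. Completing the square gives
\[
\Sigma(t)=\min_{x}\Bigl\{\frac\rho2(x-\bar a)^2+\frac12\int_0^t(\dot y-x)^2dt'+(1-t)F(x)\Bigr\},\qquad\dot\Sigma=\tfrac12(\dot y-x)^2-F(x).
\]
In particular, $\Sigma$ is concave on every interval where $y$ is affine.

For $x>0$ we use the coordinate $s=\sqrt{2F(x)}$. Thus $v=s\wedge1$ and $x=X(s)$, where $X(s)=s$ for $s\le1$ and $X(s)=(1+s^2)/2$ for $s\ge1$. Also $y=(\rho+t)x+(1-t)v$, and at time $0$ we have $s=\bar v$ and $y=\bar v/Z$. On a solution of $\dot y=x+s$ the function $\Sigma$ is constant. This equation is equivalent to
\begin{equation}\label{eq:arc}
\dot s=2Zs\quad(s<1),\qquad\dot s=\frac{1+s}{(\rho+t)s}\quad(s>1).
\end{equation}
Along it, $\dot y$ increases and $(\rho+t)\dot a^*=\dot y-a^*=(s\wedge1)(s\vee1-r_t)$.

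Take a parameter $s_0\ge\bar v$. The line from $(0,\bar v/Z)$ with slope $X(s_0)+s_0$ has coordinate $s_0$ at the time
\[
t_0=\frac{\rho X(s_0)+s_0\wedge1-\bar v/Z}{s_0+s_0\wedge1}.
\]
This time is $0$ for $s_0=\bar v$ and positive for $s_0>\bar v$. Since $r_0=1/\rho>1$, there is a first value $\bar s>\bar v$ of $s_0$ at which $r_{t_0}=s_0\vee1$. For $s_0\in[\bar v,\bar s]$ we define the path in three pieces. Follow the line on $[0,t_0]$. Then follow \eqref{eq:arc} up to the unique time $t_1\in[t_0,1)$ with $r_{t_1}=s(t_1)\vee1$. After $t_1$ keep $a^*$ constant.

The resulting $y$ is $C^1$ and convex. Since $dh=(\rho+t)\,d\dot y$ and
\[
-h(t_0)=(\rho+t_0)(a^*-\dot y)\le(\rho+t_0)(a^*-x)=G_a(t_0,a^*(t_0)),
\]
property 1 holds. The function $\Sigma$ has zero derivative on $[t_0,t_1]$ and is concave on the two outer intervals. So property 2 holds with $\kappa=G(t_1,a^*(t_1))$. At $t_1$ we have $a^*-x=s$, and \eqref{eq:G} gives
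\begin{equation}\label{eq:kappa}
\kappa=\frac{s(t_1)^2}{2Z}.
\end{equation}
This is a continuous function of $s_0$, because $r_t-s(t)\vee1$ is strictly decreasing in $t$.

We compute its values at the endpoints. For $s_0=\bar v$ we have $s(t)=\bar ve^{2Zt}$ until $s=1$, and $r_t=1$ when $2Zt=2Z-1$. If $\bar ve^{2Z-1}\le1$, this gives $s(t_1)=s_-$. Otherwise $s$ reaches $1$ at time $-\log\bar v/(2Z)$. From then on $(\rho+t)(1+s)e^{-s}$ is constant, and $(\rho+t_1)(1+s(t_1))=1/Z$. This again gives $s(t_1)=s_-$. For $s_0=\bar s$ we have $t_0=t_1$ and $h\equiv0$. Thus $\bar a=X(\bar s)+\bar s$, that is, $\bar s=s_+$.

Finally, $\Omega=0$ for $s_0=\bar s$. For $s_0<\bar s$ we have $\dot a^*(t_0)<0$, so $\Omega>0$. Next, $\Omega+\kappa-\kappa^*=\max\Sigma-\Sigma(0)$. This vanishes for $s_0=\bar v$. It is positive for $s_0>\bar v$, because then $2\dot\Sigma(0)=(X(s_0)+s_0-\bar v)^2-\bar v^2>0$. Hence $\kappa_-<\kappa^*<\kappa_+$. By the intermediate value theorem every $\kappa\in(\kappa_-,\kappa_+)$ is attained at some $s_0\in(\bar v,\bar s)$, and property 3 follows.
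\end{proof}

\begin{Theorem}\label{thm:window}
Assume \eqref{eq:G-ass} and $Z>1/2$. Let $\eta K=n\kappa$ with $\kappa\ge0$ fixed, and let $n\to\infty$.
\begin{enumerate}
\item If $\kappa\le\kappa_-$ or $\kappa\ge\kappa_+$, then $\eta D(K)=O(\sqrt n)$. Up to this error, it is optimal to sign at once in the first case and never to sign in the second.
\item If $\kappa_-<\kappa<\kappa_+$, then
\[
\eta D(K)=n\bigl[\Omega(\kappa)-(\kappa^*-\kappa)^+\bigr]+O(\sqrt n),
\]
and the bracket is positive. Let $\alpha^*$ be the strategy which signs at
\[
\tau=\inf\{t\in[t_0,t_1]:a_t\ge a^*(t)\},
\]
never signs if this set is empty, and cedes the constant share $v(\tau,a_\tau)$ after signing. Then $\log(J(\alpha^*)/V(K))=O(\sqrt n)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Let $\kappa\in[\kappa_-,\kappa_+]$ and $\Omega=\Omega(\kappa)$. We show that
\begin{equation}\label{eq:two}
n\Omega-\log(2+n\Omega)\le\log\frac{V^0}{J(\alpha^*)}\le\log\frac{V^0}{V(K)}\le n\Omega+C\sqrt n.
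\end{equation}
Together with $k^*=n\kappa^*+O(1)$, this proves part 2, and part 1 at $\kappa_\pm$. The rest of part 1 then follows from Proposition \ref{prop:mono}.

For the last inequality in \eqref{eq:two}, let $\P'$ give $B$ the drift $\sqrt n(\rho+t)\dot a^*(t)$. For any stopping time $\sigma$, the relative entropy of $\P'$ with respect to $\hP$ on $\F_\sigma$ is $n\E'I(\sigma)$. Moreover $\E'\sup_t|a_t-a^*(t)|\le C/\sqrt n$, and $G$ is $1$-Lipschitz in $a$. By Jensen's inequality and property 2,
\[
-\log\hE e^{-(\Gamma_\sigma-n\kappa)^+}\le\E'\bigl[nI(\sigma)+(\Gamma_\sigma-n\kappa)^+\bigr]\le n\Omega+C\sqrt n.
\]
Now apply Lemma \ref{lem:sand}.

For the first inequality, consider, for $t\in[t_0,t_1]$,
\[
U_t=\int_0^th(t')\,da_{t'}=h(t)(a_t-\bar a)-\int_{t_0}^t(a_{t'}-\bar a)\,dh(t').
\]
Under $\hP$ this is a centered Gaussian variable with variance $2I(t)/n$. By property 1, $h\le0$ and $dh\ge0$. So $U_t$ is a nonincreasing function of $(a_{t'})_{t'\in[t_0,t]}$, and its value on the path $a^*$ is $2I(t)$. Hence $U_t\ge2I(t)$ on $\{\tau>t\}$, and
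\begin{equation}\label{eq:tail}
\hP(\tau>t)\le e^{-nI(t)}.
\end{equation}

On $\{\tau>t_0\}$, property 2 shows that the conditional cost, divided by $V^0$, is $e^{-n\Omega+nI(\tau\wedge t_1)}$. This includes the case where no contract is signed, since $I(t_1)=\Omega$. By \eqref{eq:tail},
\[
\hE\bigl[e^{nI(\tau\wedge t_1)};\tau>t_0\bigr]=e^{nI(t_0)}\hP(\tau>t_0)+\int_{t_0}^{t_1}n\dot I(t)e^{nI(t)}\hP(\tau>t)\,dt\le1+n\Omega.
\]
On $\{\tau=t_0\}$, the convexity of $G$ in $a$ and properties 1 and 2 give
\[
G(t_0,a_{t_0})-\kappa\ge\Omega-I(t_0)-h(t_0)\bigl(a_{t_0}-a^*(t_0)\bigr)=\Omega+I(t_0)-U_{t_0}.
\]
Since $\hE e^{nU_{t_0}}=e^{nI(t_0)}$, this event contributes at most $e^{-n\Omega}$. Altogether $J(\alpha^*)/V^0\le(2+n\Omega)e^{-n\Omega}$.
\end{proof}

The strategy $\alpha^*$ has three stages. Until $t_0$ the insurer only observes. Between $t_0$ and $t_1$ she signs as soon as her claims experience is bad enough. After $t_1$ she gives up the contract. Since $r_{t_1}\ge1$, this deadline is at most $(T-T_0)/2$ in the original units.

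\begin{Remark}\label{rem:closed}
If $\bar a\le2$, the paths in Lemma \ref{lem:path} satisfy $s\le1$ up to time $t_1$, and the solution is elementary. Let $\omega\in[0,2Z-1]$ solve $(1-\omega)e^\omega=\sqrt{\kappa_-/\kappa}$. Then $s_0=\bar v/(1-\omega)$, and \eqref{eq:arc}, \eqref{eq:kappa} and integration of $\dot\Sigma$ over $[0,t_0]$ give
\[
t_0=\frac\omega{2Z},\qquad t_1=1-\frac1{2Z},\qquad\Omega(\kappa)=\kappa^*-\kappa+\frac{\bar v^2}{2Z}\Bigl(\frac\omega{1-\omega}\Bigr)^2.
\]
The contract is signed at the first $t\in[t_0,t_1]$ with $v^*_t\ge\sqrt{2Z\kappa}\,e^{-2Z(t_1-t)}$. Waiting is worth an amount of order $n$ exactly when
\[
\frac{1-Z}{Z}\,e^{4Z-2}<\frac{\kappa}{\kappa^*}<\frac1{4Z(1-Z)}.
\]
\end{Remark}

\section{The Cram\'er--Lundberg model}\label{sec:CL}

We now drop the diffusion approximation. Let $T=1$ and $R=0$. Given $\Lambda$, claims arrive according to a Poisson process $N$ with intensity $\Lambda$. The prior of $\Lambda$ is gamma with shape $A_0$ and rate $T_0$, so the credibility is $Z=1/(1+T_0)$, and $A_0$ measures the portfolio size. The claim sizes $\xi_j>0$ are i.i.d.\ and independent of $(\Lambda,N)$, with $M=\E e^{\eta\xi_1}<\infty$.

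The reinsurer offers a convex set $\mathcal I$ of Borel indemnity functions, with $0\le\iota(\xi)\le\xi$ and $0\in\mathcal I$. Examples are the set of proportional treaties and the set of all such functions. The premium rate $\Pi\colon\mathcal I\to[0,\infty)$ is convex and bounded, with $\Pi(0)=0$. The insurer observes the claims. After paying $K$ she uses an $\mathcal I$-valued process $\iota_t$, with $\iota_t(\xi)$ jointly measurable and predictable, and $\Pi(\iota_t)$ predictable. The quantities $V$, $V^0$, $K^*$ and $D^*$ are defined as before, and Proposition \ref{prop:mono} remains true. In this section only, we assume $ZM<1$ and put
\[
\rho=\frac{1-ZM}{ZM},\qquad r=r_t=\frac{1-t}{\rho+t}.
\]

\begin{Theorem}\label{thm:CL}
\begin{enumerate}
\item If $ZM<1/2$, then for every $A_0$, $\mathcal I$ and $\Pi$ as above,
\[
\eta D^*\le-\log\bigl(1-w(\rho-1)\bigr)+4/\rho^2.
\]
\item Let $1/2<ZM<1$, let all claims have size $1$, and let the treaties be proportional. There is a positive safety loading for the expected value principle such that $\eta D^*\ge\eps A_0$ for all large $A_0$, with $\eps>0$ independent of $A_0$.
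\end{enumerate}
\end{Theorem}
\begin{proof}
Let $\hP$ have density proportional to $\exp(\eta\sum_{j\le N_1}\xi_j)$. Under $\hP$ the claims are again mixed Poisson. Their sizes are exponentially tilted, and their intensity $M\Lambda$ is gamma with shape $A_0$ and rate $\rho$. So the intensity in the observed filtration is $A_{t-}/(\rho+t)$, where $A_t=A_0+N_t$. With $T_j$ the claim times,
\[
J/V^0=\hE\exp\bigl(\eta K\one_{\{\tau<1\}}-Q_1\bigr),\qquad Q_t=\eta\sum_{T_j\le t}\iota_{T_j}(\xi_j)-\eta\int_0^t\Pi(\iota_s)\,ds.
\]
Let $\mathcal S$ be the closure of the set of pairs $(x,P)=(1-\hE e^{-\eta\iota(\xi)},\eta\Pi(\iota))$, $\iota\in\mathcal I$. It is compact, it contains $(0,0)$, and $x\le1-1/M$ on it. Define
\[
c(t,A)=\max_{(x,P)\in\mathcal S}\{A\log(1+r_tx)-(1-t)P\}.
\]
For a treaty held constant on $(t,1]$, the expression in braces at $A=A_t$ equals $-\log\hE[e^{-(Q_1-Q_t)}\mid\F_t]$. Hence $\eta K^*\ge c(0,A_0)$.

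\smallskip\noindent\textit{Step 1: the maximizer.} Fix $t<1$ and a maximizer $(x,P)$. Put $a=A/(\rho+t)$ and $\lambda=a/(1+rx)$. Let $(x',P')\in\mathcal S$ and $e_0\in(0,1)$. By H\"older's inequality and convexity, $\mathcal S$ contains a point $(x'',P'')$ with $1-x''\le(1-x)^{1-e_0}(1-x')^{e_0}$ and $P''\le(1-e_0)P+e_0P'$. Letting $e_0\downarrow0$, optimality gives
\begin{equation}\label{eq:foc}
P'-P\ge\lambda(1-x)\log\frac{1-x}{1-x'}\ge\lambda(x'-x).
\end{equation}
The function $c$ is Lipschitz in $t$. By the envelope theorem, and by \eqref{eq:foc} with $(x',P')=(0,0)$, we have for a.e.\ $t$
\begin{equation}\label{eq:ctCL}
c_t=P-\lambda x(1+r)\le-\lambda\bigl(rx+\chi(x)\bigr),\qquad\chi(x)=x+(1-x)\log(1-x).
\end{equation}

Let $x^+,\lambda^+$ correspond to $A+1$. If $x^+>x$, add the first inequality of \eqref{eq:foc} for the two maximizers. This gives $\lambda(1-x)\le\lambda^+(1-x^+)\le\lambda(1+1/A)(1-x^+)$. So $x^+-x\le1/A$ in all cases. The jump $\Delta=c(t,A+1)-c(t,A)$ lies between $\log(1+rx)$ and $\log(1+rx^+)$. Therefore
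\begin{equation}\label{eq:jump}
1+rx\le e^\Delta\le1+r,\qquad a\bigl(e^\Delta-1-rx\bigr)\le ar/A\le\rho^{-2}.
\end{equation}

\smallskip\noindent\textit{Step 2: after signing.} Suppose that the treaty in force corresponds to $(x',P')$. By \eqref{eq:jump}, $ae^{-\Delta}\ge\lambda-\rho^{-2}$. So, by \eqref{eq:foc} and \eqref{eq:ctCL}, the bounded process $\exp(-c(t,A_t)-Q_t)$ has drift rate
\[
-c_t+P'+a\bigl((1-x')e^{-\Delta}-1\bigr)\ge P'-P-\lambda(x'-x)-\rho^{-2}\ge-\rho^{-2}.
\]
As in Theorem \ref{thm:red}, it follows that
\begin{equation}\label{eq:redCL}
\eta K^*\le c(0,A_0)+\rho^{-2},\qquad\frac{V(K)}{V^0}\ge\inf_\tau\hE\exp\Bigl(-\bigl(c(\tau,A_\tau)+\rho^{-2}-\eta K\bigr)^+\Bigr).
\end{equation}

\smallskip\noindent\textit{Step 3: before signing.} Let $ZM<1/2$ and $\beta=\rho-1>0$. The drift rate of $e^{\beta c(t,A_t)}$, divided by $\beta$, is $c_t+a(e^{\beta\Delta}-1)/\beta$. On $[1,1+r]$ the derivative of $z^\beta/\beta$ is at most $(1+1/\rho)^\rho\le e$. By \eqref{eq:ctCL} and \eqref{eq:jump}, the rate is thus at most
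\[
\lambda\Bigl[\frac{(1+rx)^\rho-1-\rho rx}{\rho-1}-\chi(x)\Bigr]+\frac e{\rho^2}.
\]
As a function of $x$, the bracket vanishes at $0$ together with its derivative. Since $r\le1/\rho<1$, its second derivative satisfies
\[
\rho r^2(1+rx)^{\rho-2}-\frac1{1-x}\le e^x-\frac1{1-x}\le0.
\]
So the bracket is nonpositive, and $\exp(\beta[c(t,A_t)-c(0,A_0)-et/\rho^2])$ is a supermartingale. Combine this with \eqref{eq:redCL}, \eqref{eq:w} and $\eta K^*\ge c(0,A_0)$. We get $V(K^*)/V^0\ge e^{-(1+e)/\rho^2}(1-w(\beta))$, which proves part 1.

\smallskip\noindent\textit{Step 4: sharpness.} Now $\rho<1$. The ceded share $v$ and the safety loading $\theta$ give $x=1-e^{-\eta v}$ and $P=-(1+\theta)(A_0/T_0)\log(1-x)$. Fix a small $x>0$ and put $1+\theta=T_0(1-x)/(\rho+x)$. Then $x$ is the maximizer at $(0,A_0)$, and $\theta>0$ because $T_0>\rho$.

Consider the gain $\Gamma'_t=A_t\log(1+r_tx)-(1-t)P$ of this fixed treaty. We have $\hE A_t=A_0(\rho+t)/\rho$, and so
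\[
\frac{d}{dt}\hE\Gamma'_t\Big|_{t=0}=\frac{A_0}{\rho+x}\Bigl[\Bigl(1+\frac x\rho\Bigr)\log\Bigl(1+\frac x\rho\Bigr)-\frac x\rho-\chi(x)\Bigr].
\]
The bracket is $\frac12(\rho^{-2}-1)x^2+O(x^3)$, which is positive for small $x$. Also, $\hE\Gamma'_t/A_0$ does not depend on $A_0$. By \eqref{eq:redCL}, there is a fixed small $t$ with $\hE\Gamma'_t-\eta K^*\ge2\eps A_0$ for all large $A_0$. The variable $N_t$ is negative binomial with shape $A_0$, so Chernoff's bound shows that $\hP(\Gamma'_t-\eta K^*<\eps A_0)$ is exponentially small in $A_0$. Signing this treaty at time $t$ if $\Gamma'_t>\eta K^*$, and never otherwise, therefore makes $J/V^0$ exponentially small in $A_0$. This proves part 2.
\end{proof}

\section{Numerical illustration}\label{sec:num}

Table \ref{tab} evaluates the formulas of Theorems \ref{thm:main} and \ref{thm:gauss} for $R=0$. With three years of data and a one-year contract, the now-or-never rule loses less than $0.19/\eta$, however large the portfolio is.

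\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$\rho=T_0/T$ & $5$ & $3$ & $2$ & $1.5$ & $1.1$\\
\midrule
Upper bound for $\eta D^*$, any prior satisfying \eqref{eq:cred} & $0.11$ & $0.19$ & $0.32$ & $0.50$ & $1.18$\\
Limit of $\eta D^*$ under \eqref{eq:G-ass} & $0.015$ & $0.044$ & $0.111$ & $0.240$ & $0.849$\\
\bottomrule
\end{tabular}
\caption{The value of waiting below the threshold.}\label{tab}
\end{table}

Above the threshold, and when $\bar a\le2$, Remark \ref{rem:closed} gives the range of $\kappa/\kappa^*$ in which the gain is of order $n$. It is approximately $(0.995,1.042)$ for $Z=0.6$, $(0.906,1.333)$ for $Z=0.75$ and $(0.550,2.778)$ for $Z=0.9$. Waiting thus matters mainly for long contracts on new lines of business.

Our results do not locate the exact threshold when $R>0$, and they do not cover priors whose credibility takes values on both sides of $1/2$.

\end{document}
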